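# HOW TRACTABLE IS REGRET AGAINST ALL NON-EXPANSIVE SET TRANSFORMATIONS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent algorithms for Φ-regret in Online Submodular Maximization (OSM) handle affine and quadratic transformations that are non-expansive in $\ell_1$. We ask whether non-expansiveness alone makes approximate Φ-regret tractable, and show that it narrowly fails to. For every fixed ratio $0<\alpha<1-1/e$, the minimax $\alpha$-regret against all non-expansive transformations on $n$ items, maximized over budgets and horizons, is $n^{\Theta(\log\log n)}$. For linear rewards we also find the leading constant in the exponent of the round complexity. The upper bound is attained in polynomial time per round by exponential weights with a random step size and correlated rounding. The lower bound is information-theoretic and holds for transformations that map sets to sets.

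## 1 INTRODUCTION

In online submodular maximization, a learner repeatedly selects a set $S_t\subseteq[n]$ of at most $k$ items and then observes a monotone submodular reward function $f_t$. Anonymous (2026) proposed evaluating such a learner by its $(\alpha,\Phi)$-regret

$$\mathcal R^\Phi_\alpha:=\alpha\max_{\phi\in\Phi}\sum_{t=1}^T f_t(\phi(S_t))-\sum_{t=1}^T f_t(S_t), \tag{1}$$

where Φ is a class of transformations of feasible sets. They obtained regret $\mathrm{poly}(n)\sqrt T$, at a constant ratio $\alpha$, for affine and quadratic classes that contain permutations and conditional trades.

Their fractional learner rests on two facts. The transformations are *non-expansive*, which makes fixed points easy to compute. They also have *low degree*, which makes it possible to learn their coefficients. The first property has a behavioral meaning: a small change in the learner's choice causes only a small change in the proposed alternative. It is also preserved under composition. The second property is lost after a few trades are chained together. This suggests the following question.

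> *Is non-expansiveness enough? That is, can a learner compete, up to a constant factor and at a polynomial rate, with every non-expansive transformation of its own decisions?*

In this paper, we show that the answer is no, and we determine the size of the gap. Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/10]$, and let $\epsilon=n^{-\gamma}$. For linear rewards, the number of rounds that is necessary and sufficient for expected average $\alpha$-regret $\epsilon$ is

$$\left(\frac1\epsilon\right)^{(1+o(1))\,\frac{\ln\ln n}{\ln(1/\alpha)}}. \tag{2}$$

For monotone submodular rewards and $\alpha<1-1/e$, it is $(1/\epsilon)^{\Theta(\log\log n)}$. The general-purpose algorithms that cover this class need a number of rounds exponential in $1/\epsilon$ or in $k$. We also bound the cumulative regret by $n^{O(\log\log n)}$ for all horizons at once, and show that this is tight.

## 2 Related Work and Techniques

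Our arguments draw on swap regret, on tracking with movement costs, and on relaxations of submodular objectives.

**Φ-Regret in Large Action Spaces.** The reduction of Gordon et al. (2008) learns a transformation and plays its fixed point. Later work covers low-degree polynomials (Zhang et al., 2024) and reproducing kernel Hilbert spaces (Farina & Perdomo, 2026). These guarantees depend on a degree or a kernel norm, and we assume a bound on neither. Gradient descent controls regret against proximal maps (Cai et al., 2025), but that class does not contain all permutations.

Algorithms for full swap regret do cover our class. Average regret $\epsilon$ is reached after $n^{O(k)}/\epsilon^2$ rounds (Blum & Mansour, 2007), or, for regret averaged over each round's mixed action, after $(k\log n)^{\widetilde O(1/\epsilon)}$ rounds (Dagan et al., 2024; Peng & Rubinstein, 2024). Kontogiannis et al. (2026) treat combinatorial bandits. Daskalakis et al. (2024) rule out polynomial rates in extensive-form games. Their lower bound concerns $\alpha=1$ and unrestricted transformations, whereas ours survives any constant approximation factor and uses only 1-Lipschitz maps.

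We borrow two ideas from Dagan et al. and Peng & Rubinstein: telescoping across learners with geometrically spaced time scales, and organizing a hard reward sequence as a tree. The round complexity is governed by the ratio between consecutive scales. We show that for non-expansive maps the correct ratio is $(\ln n)^{1+o(1)}$, even when $k$ is polynomial in $n$. The main new tool is an integer-valued, exactly non-expansive decoder for superpolynomially many overlapping sets.

**Tracking and Movement Costs.** Our base learner is exponential weights with a floor on each coordinate (Herbster & Warmuth, 2001). Multiplicative guarantees with controlled movement, and the rounding that we use for linear rewards, come from work on paging (Blum et al., 1999). Our other rounding scheme is correlated sampling (Kleinberg & Tardos, 2002) with exponential clocks (Buchbinder et al., 2013). Forcing logarithmically many moves with a shrinking set of good actions is also classical (Borodin et al., 1992).

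**Online Submodular Maximization (OSM).** The closest work is Anonymous (2026), whose comparator classes are contained in ours. We linearize rewards using a Poisson form of the non-oblivious potential of Filmus & Ward (2014) and Zhang et al. (2022). Nikolaou & Terzi (2026) combine a closely related potential with sampling with replacement to bound static regret. We claim no novelty for the linearization, rounding, and tracking lemmas, and prove them for completeness.

## 3 Preliminaries and Background

**Notation.** Sets are identified with their indicator vectors. The integral and fractional action spaces are

$$\mathcal X=\{\boldsymbol x\in\{0,1\}^n:\|\boldsymbol x\|_1\le k\},\qquad \mathcal Y=\{\boldsymbol y\in[0,1]^n:\|\boldsymbol y\|_1\le k\}.$$

The *path length* of a sequence $\boldsymbol u_1,\dots,\boldsymbol u_T$ is $P(\boldsymbol u)=\sum_{t<T}\|\boldsymbol u_{t+1}-\boldsymbol u_t\|_1$. We write $a_+=\max\{a,0\}$. Asymptotics are as $n\to\infty$.

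**Rewards.** Each $f_t:2^{[n]}\to\mathbb R_{\ge0}$ is monotone and submodular, with $f_t(\emptyset)=0$ and $f_t\le1$ on $\mathcal X$. The sequence is fixed before play begins. After playing $\boldsymbol x_t$, the learner has value-oracle access to $f_t$. We treat two settings together by putting

$$\alpha_0=\begin{cases}1&\text{if the rewards are known to be linear,}\\ 1-1/e&\text{for general monotone submodular rewards.}\end{cases}$$

**Multilinear extension.** Let $R(\boldsymbol y)$ contain each item $j$ independently with probability $y_j$, and let $F_t(\boldsymbol y)=\mathbb E[f_t(R(\boldsymbol y))]$. By pipage rounding, for every $\boldsymbol y\in\mathcal Y$ some $\boldsymbol x\in\mathcal X$ has $f_t(\boldsymbol x)\ge F_t(\boldsymbol y)$ (Calinescu et al., 2011). Hence $F_t\le1$ on $\mathcal Y$.

## 4 Non-Expansive Transformations

Define

$$\widetilde{\mathcal N}:=\{\phi:\mathcal X\to\mathcal Y\ \mid\ \|\phi(\boldsymbol x)-\phi(\boldsymbol x')\|_1\le\|\boldsymbol x-\boldsymbol x'\|_1\ \text{ for all }\boldsymbol x,\boldsymbol x'\in\mathcal X\}.$$

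In (1), a fractional output is evaluated by $F_t$. The affine and quadratic classes of Anonymous (2026), restricted to $\mathcal X$, lie in $\widetilde{\mathcal N}$ by Lemma 6.1 of that paper.

**Integral Transformations.** Let $\mathcal N\subseteq\widetilde{\mathcal N}$ consist of the maps with values in $\mathcal X$. It contains the constant maps and every finite composition of permutations and conditional trades. It also contains $\boldsymbol x\mapsto h(\boldsymbol x)\mathbf 1_{\{1\}}$ for every $h:\mathcal X\to\{0,1\}$. Thus $|\mathcal N|\ge2^{|\mathcal X|}$, which is too large for a union bound. We prove upper bounds for $\widetilde{\mathcal N}$ and lower bounds for $\mathcal N$.

**Remark.** To verify non-expansiveness, it suffices to consider feasible sets that differ in one item. Any two feasible sets are joined by a shortest path through their intersection, and this path stays in $\mathcal X$.

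## 5 An Efficient Algorithm

A non-expansive map cannot increase path length. A transformed copy of a slow learner is therefore a slowly moving comparator, which a somewhat faster learner can track. Algorithm 1 draws its speed at random so that these comparisons telescope.

### 5.1 Linearization and Stable Rounding

Define the relaxed reward by $H_t(\boldsymbol y)=F_t(\boldsymbol y)$ in the linear setting, and by $H_t(\boldsymbol y)=F_t(1-e^{-y_1},\dots,1-e^{-y_n})$ in the submodular setting.

**Lemma 5.1.** *Given $\boldsymbol y\in\mathcal Y$, one can use $n+1$ queries to $f_t$ to sample a vector $\mathbf g\in[0,1]^n$ whose mean $\bar{\mathbf g}$ satisfies*

$$\langle\bar{\mathbf g},\boldsymbol y\rangle\le H_t(\boldsymbol y),\qquad \alpha_0F_t(\boldsymbol u)\le H_t(\boldsymbol y)+\langle\bar{\mathbf g},\boldsymbol u-\boldsymbol y\rangle\quad\forall\boldsymbol u\in\mathcal Y.$$

**Lemma 5.2.** *Let $\delta\in(0,1)$. There is an online rounding procedure, using $\mathrm{poly}(n,1/\delta)$ operations per round, that turns any fixed sequence $\boldsymbol y_t\in(0,1]^n$ with $\|\boldsymbol y_t\|_1=k$ into actions $\boldsymbol x_t\in\mathcal X$ with*

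$$\mathbb E[f_t(\boldsymbol x_t)]\ge(1-\delta)H_t(\boldsymbol y_t),\qquad \mathbb E[P(\boldsymbol x)]\le3P(\boldsymbol y).$$

Both proofs are in Appendix A.

### 5.2 Tracking at a Fixed Speed

Fix $\delta\in(0,1/4]$, and put $\lambda=\ln(n/\delta)$ and $\Lambda=24\lambda/\delta$.

---

**Algorithm 1: Random-Speed Exponential Weights**

**Input:** accuracy $\delta$; integer $d\ge1$; decay $r\in(0,1)$.

1. Draw $i\in\{0,\dots,d\}$ with probability $p_i\propto r^i$. Set $\eta=\eta_i:=\delta\Lambda^{i-d}$.
2. Set $\boldsymbol y_1=(k/n)\mathbf 1$.
3. For $t=1,2,\dots$:
   - round $\boldsymbol y_t$ to $\boldsymbol x_t$ by Lemma 5.2, and play $\boldsymbol x_t$;
   - sample $\mathbf g_t$ at $\boldsymbol y_t$ by Lemma 5.1, using fresh randomness;
   - let $y_{t+1,j}$ be $y_{t,j}e^{\eta g_{t,j}-\mu_t}$ clipped to $[\delta k/n,\,1]$, where $\mu_t\ge0$ is chosen so that $\|\boldsymbol y_{t+1}\|_1=k$.

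---

**Lemma 5.3.** *Run steps 2 and 3 with a fixed $\eta\in(0,\delta]$, and let $W(\eta)=\mathbb E\sum_{t\le T}H_t(\boldsymbol y_t)$. Then $\mathbb E[P(\boldsymbol x)]\le12\eta W(\eta)$. Moreover, every sequence $\boldsymbol u_1,\dots,\boldsymbol u_T\in\mathcal Y$ satisfies*

$$\alpha_0\sum_{t=1}^TF_t(\boldsymbol u_t)\le(1+4\delta)W(\eta)+\frac{2\lambda}{\eta}\big(k+P(\boldsymbol u)\big). \tag{3}$$

The proof is in Appendix B.1. Because movement is bounded in terms of reward, the ratio $\Lambda$ between consecutive speeds need not depend on $k$ or on the target regret.

### 5.3 Regret Against All Non-Expansive Transformations

**Theorem 5.4.** *Let $0<\alpha<\alpha_0$, and suppose that $r:=\frac{\alpha}{\alpha_0}\cdot\frac{1+4\delta}{1-2\delta}<1$. For every $T$, Algorithm 1 satisfies*

$$\mathbb E\big[\mathcal R_\alpha^{\widetilde{\mathcal N}}\big]\le r^dT+k\Lambda^d.$$

*If $r^d\le1/n$, it also satisfies $\mathbb E\big[\mathcal R_\alpha^{\widetilde{\mathcal N}}\big]\le k\Lambda^{d+1}$ for every $T$.*

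The proof is in Appendix B.2. The maximum over transformations is inside the expectation, so the comparator may depend on the realized actions.

**Remark.** Restarts give a high-probability guarantee. Suppose that the expected average regret is at most $\epsilon$ after $T_0$ rounds, and restart independently every $T_0$ rounds. Total regret is at most the sum of the regrets of the epochs, each of which lies in $[-T_0,T_0]$. By Hoeffding's inequality, after $\lceil2\epsilon^{-2}\ln(1/p)\rceil$ epochs the average regret is at most $2\epsilon$ with probability at least $1-p$.

## 6 A Matching Lower Bound

We now show that the logarithmic factor in $\Lambda$ is needed at every scale. Throughout this section $n$ is large, and

$$k=\lfloor n^{0.4}\rfloor,\qquad b=\lceil\ln\ln n\rceil,\qquad B=\left\lfloor\frac{\ln n}{20\ln b}\right\rfloor,\qquad s=\lceil\ln n\rceil,\qquad C=\frac1{\alpha(1-1/b)^3}.$$

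### 6.1 The Hard Instance

Take a complete $B$-ary tree of depth $d$, where $1\le d=O(\log n)$. Its leaves, from left to right, are the rounds.

**Regions.** Each internal node $v$ receives a set $A_{v,1}\subseteq[n]$ of size $kb^B$, so that any two of these sets share at most $s$ items. We use the polynomial design of Nisan & Wigderson (1994). Choose a prime $q\in[\sqrt n/3,\sqrt n]$ and embed $\mathbb F_q^2$ in $[n]$. Assign distinct polynomials of degree at most $s$ to the internal nodes, and take $A_{v,1}$ inside the graph of the polynomial of $v$. This is possible because $kb^B\le n^{0.45}\le q$ and $B^d\le q^{s+1}$.

**Cores and keys.** Independently for each internal node $v$, draw a chain

$$A_{v,1}\supset A_{v,2}\supset\dots\supset A_{v,B+1}=:K_v,$$

in which each set is a uniformly random subset of the previous one, of relative size $1/b$. The *core* $K_v$ has $k$ items. For a leaf $v$, let $K_v$ be an independent uniformly random $k$-subset of $[n]$. If $c$ is the $i$-th child of $v$, its *active set* and its *key* are

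$$A_c:=A_{v,i},\qquad D_c:=A_{v,i}\setminus A_{v,i+1}.$$

Keys of siblings are disjoint, and any other two keys share at most $s$ items.

**Rewards.** Let $c_0,\dots,c_d$ be the path from the root to leaf $t$, and put $\sigma=\sum_{h=1}^{d+1}C^h$. Define

$$\boldsymbol w_t=\sum_{h=1}^dC^h\mathbf 1_{A_{c_h}}+C^{d+1}\mathbf 1_{K_{c_d}},\qquad f_t(\boldsymbol x)=\frac{\langle\boldsymbol w_t,\boldsymbol x\rangle}{k\sigma}. \tag{4}$$

These rewards are linear and lie in $[0,1]$ on $\mathcal X$.

To earn reward at depth $h$, the learner must hold items of $A_{c_h}$. It cannot know which of them will survive the next shrinking step, so most of them lie in the key $D_{c_h}$ and identify the node $c_h$. A transformation can exchange them, one for one, for items of $K_{c_h}$, which earn the next weight $C^{h+1}$. The learner cannot escape to the last weight, because $K_{c_d}$ is fresh in every round.

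### 6.2 Non-Expansive Decoding

The exchange is not obviously non-expansive. There are superpolynomially many keys, and a single added item can raise the counts of many recognized keys at once. The next lemma removes this obstacle.

**Lemma 6.1.** *Let $k,s,\theta$ be positive integers with $5m^2s\le\theta$, where $m=\lceil2k/\theta\rceil$. Let $(D_c)$ be a finite family of subsets of $[n]$ whose pairwise intersections have size at most $s$, and let $(K_c)$ be arbitrary $k$-subsets of $[n]$. Then some $\psi\in\mathcal N$ satisfies*

$$|\psi(S)\cap K_c|\ge|S\cap D_c|-2\theta\qquad\text{for all }S\in\mathcal X\text{ and all }c.$$

The proof is in Appendix C.1. It masks the items shared by recognized keys and refines the mask in $m$ stages. Fewer than $m$ keys are recognized, so at some stage no key is near the threshold. That stage erases all earlier sensitivity to the input.

If fractional outputs are allowed, the transformation can also be made monotone and mass-preserving.

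**Lemma 6.2.** *Under the same assumptions, some $\psi\in\widetilde{\mathcal N}$ is coordinatewise nondecreasing on $\mathcal X$ and satisfies*

$$\|\psi(S)\|_1=|S|,\qquad\langle\psi(S),\mathbf 1_{K_c}\rangle\ge\Big(1-\frac{m^2s}{\theta}\Big)|S\cap D_c|-4\theta\qquad\text{for all }S\in\mathcal X\text{ and all }c.$$

The proof is in Appendix C.2.

### 6.3 The Complexity of Non-Expansive Regret

**Theorem 6.3.** *Fix $\bar\alpha<1$ and $\gamma\in(0,1/10]$. Let $1/\ln n\le\alpha\le\bar\alpha$, $\epsilon=n^{-\gamma}$, and $k=\lfloor n^{0.4}\rfloor$. There is a horizon*

$$T^\star=(1/\epsilon)^{(1-o(1))\ln\ln n/\ln(1/\alpha)}$$

*such that, for every $1\le T\le T^\star$ and every randomized learner, some fixed sequence of linear rewards forces $\mathbb E[\mathcal R_\alpha^{\mathcal N}]>\epsilon T$. The same holds if $\mathcal N$ is replaced by the constant maps together with the monotone, mass-preserving maps $\mathcal X\to\mathcal Y$.*

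The proof is in Appendix D. In particular, no constant $\alpha>0$ admits a regret bound of the form $\mathrm{poly}(n)\,T^{1-\Omega(1)}$. The last sentence of the theorem shows that the four conditions of Anonymous (2026), namely range, monotonicity, affine total mass, and budget, do not restore such a bound if they are imposed only on feasible sets and the degree is unrestricted.

Let $T_\alpha(n,\epsilon)$ be the smallest horizon $T\ge1$ at which, for every budget $k$, some learner guarantees expected $\alpha$-regret at most $\epsilon T$. Combining the two bounds gives our main result.

**Theorem 6.4.** *Fix $\alpha\in(0,\alpha_0)$ and $\gamma\in(0,1/10]$, and let $\epsilon=n^{-\gamma}$. For either class $\mathcal N$ or $\widetilde{\mathcal N}$,*

$$(1/\epsilon)^{(1-o(1))\frac{\ln\ln n}{\ln(1/\alpha)}}\ \le\ T_\alpha(n,\epsilon)\ \le\ (1/\epsilon)^{(1+o(1))\frac{\ln\ln n}{\ln(\alpha_0/\alpha)}}.$$

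*For linear rewards the two sides match and give (2). In both settings, the minimax expected regret, maximized over $k$ and $T$, is $n^{\Theta(\log\log n)}$.*

*Proof.* Apply Theorem 5.4 with $\delta=1/\ln\ln n$. Then $\ln\Lambda=(1+o(1))\ln\ln n$ and $\ln(1/r)=\ln(\alpha_0/\alpha)-o(1)$.

With $d=\lceil\ln(2/\epsilon)/\ln(1/r)\rceil$, every $T\ge2k\Lambda^d/\epsilon$ suffices. The factor $2k/\epsilon\le(1/\epsilon)^{O(1)}$ is absorbed by the $o(1)$ term. With $d=\lceil\ln n/\ln(1/r)\rceil$, the expected regret is at most $n^{O(\log\log n)}$ for all $T$.

Both lower bounds follow from Theorem 6.3, since $\epsilon T^\star=n^{\Omega(\log\log n)}$. □

**Remark.** The same theorems identify the ratios that allow polynomial regret. If $\alpha\le(\ln n)^{-c}$ for a constant $c>0$, then Theorem 5.4 with $\delta=1/4$ gives regret $\mathrm{poly}(n)$ for all $T$. If $\alpha\ge(\ln n)^{-o(1)}$, then Theorem 6.3, applied with $\min\{\alpha,1/2\}$, gives a superpolynomial lower bound.

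## 7 Conclusions

Non-expansiveness alone brings approximate Φ-regret within a factor $\log\log n$ in the exponent of a polynomial bound, without learning a transformation or computing a fixed point. That remaining factor is unavoidable, even for linear rewards and unlimited computation.

**Limitations and Future Directions.** Our upper bound assumes an oblivious adversary and degrades as $\alpha$ approaches $\alpha_0$. It therefore does not replace the $\mathrm{poly}(n)\sqrt T$ bound of Anonymous (2026) on their smaller classes. For general submodular rewards we determine the exponent only up to a factor depending on $\alpha$. The lower bound uses a budget polynomial in $n$, and it makes no claim about maps that are monotone and mass-preserving on the entire cube.

## A Linearization and Rounding

### A.1 Proof of Lemma 5.1

We drop the index $t$. For a linear reward, take $\mathbf g$ to be its weight vector.

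In the submodular setting, let $R_z$ contain each item $j$ independently with probability $1-e^{-zy_j}$. The chain rule gives

$$\partial_jH(z\boldsymbol y)=\mathbb E[f(R_z\cup\{j\})-f(R_z)].$$

Draw $z\in[0,1]$ with density $e^{z-1}/\alpha_0$, draw $R_z$, and put $g_j=\alpha_0\big(f(R_z\cup\{j\})-f(R_z)\big)$. Then $0\le g_j\le f(\{j\})\le1$, and $\bar{\mathbf g}=\int_0^1e^{z-1}\nabla H(z\boldsymbol y)\,dz$.

Let $I=\int_0^1e^{z-1}H(z\boldsymbol y)\,dz\ge0$. Integration by parts gives $\langle\bar{\mathbf g},\boldsymbol y\rangle=H(\boldsymbol y)-I$, which proves the first claim.

For any set $U$, monotonicity and submodularity give

$$f(U)\le f(R_z)+\sum_{j\in U}\big(f(R_z\cup\{j\})-f(R_z)\big).$$

Take $U=R(\boldsymbol u)$, independent of $R_z$, to obtain $F(\boldsymbol u)\le H(z\boldsymbol y)+\langle\nabla H(z\boldsymbol y),\boldsymbol u\rangle$. Integrating against $e^{z-1}$ yields

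$$\alpha_0F(\boldsymbol u)\le I+\langle\bar{\mathbf g},\boldsymbol u\rangle=H(\boldsymbol y)+\langle\bar{\mathbf g},\boldsymbol u-\boldsymbol y\rangle.\qquad\square$$

### A.2 Proof of Lemma 5.2

**Submodular rewards.** At the start, draw independent standard exponential variables $E_{a,j}$ for $a\in[k]$ and $j\in[n]$. At the point $\boldsymbol y$, slot $a$ selects $\arg\min_jE_{a,j}/y_j$. We play the union of the selected items.

The slots are independent samples from the distribution $\boldsymbol y/k$. By submodularity, the expected value of $f_t$ on the union of $N$ such samples is concave in $N$. If $N$ is Poisson with mean $k$, this expected value equals $H_t(\boldsymbol y)$. Jensen's inequality therefore gives $\mathbb E[f_t(\boldsymbol x_t)]\ge H_t(\boldsymbol y_t)$.

A slot selects $j$ at both $\boldsymbol y$ and $\boldsymbol y'$ with probability

$$\frac1{\sum_i\max\{y_i/y_j,\ y_i'/y_j'\}}\ge\frac{\min\{y_j,y_j'\}}{\sum_i\max\{y_i,y_i'\}}.$$

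Summing over $j$ shows that the slot changes with probability at most $\|\boldsymbol y-\boldsymbol y'\|_1/k$. Each changed slot alters the union by at most two items, so $\mathbb E[P(\boldsymbol x)]\le2P(\boldsymbol y)$.

**Linear rewards.** Let $N=\lceil n/\delta\rceil$. At the start, draw $\xi_j$ uniformly from $[0,1)$ for each $j$, and put $z_{t,j}=\lfloor(1-\delta)Ny_{t,j}+\xi_j\rfloor$. Then $z_{t,j}\le N$ and $\sum_jz_{t,j}\le Nk$. Also,

$$\mathbb E[z_{t,j}]=(1-\delta)Ny_{t,j},\qquad\mathbb E|z_{t+1,j}-z_{t,j}|\le N|y_{t+1,j}-y_{t,j}|.$$

Starting from empty sets, maintain $N$ feasible sets such that item $j$ lies in exactly $z_{t,j}$ of them. To update, first delete surplus copies. Then insert each missing copy into a set $Q$ that lacks that item. If now $|Q|=k+1$, some other set $Q'$ has fewer than $k$ items, and we move an item of $Q\setminus Q'$ from $Q$ to $Q'$. Each unit change in $z$ alters at most three memberships.

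Play the set whose index was drawn uniformly and independently at the start. Then $\mathbb E[\boldsymbol x_t]=(1-\delta)\boldsymbol y_t$ and $\mathbb E[P(\boldsymbol x)]\le3P(\boldsymbol y)$. □

## B Analysis of Algorithm 1

### B.1 Proof of Lemma 5.3

Write $\rho=\delta k/n$ and $\hat y_j=y_{t,j}e^{\eta g_{t,j}}$. The clipped sum is continuous in $\mu_t$, is at least $k$ at $\mu_t=0$, and tends to $\delta k$ as $\mu_t\to\infty$. So the update is well defined. Since $e^x\le1+x+x^2$ on $[0,1]$,

$$\|\hat{\boldsymbol y}\|_1-k\le\eta(1+\delta)\langle\mathbf g_t,\boldsymbol y_t\rangle. \tag{5}$$

**Movement.** Both $\boldsymbol y_t$ and $\boldsymbol y_{t+1}$ are coordinatewise at most $\hat{\boldsymbol y}$ and have mass $k$. By (5) and the triangle inequality, $\|\boldsymbol y_{t+1}-\boldsymbol y_t\|_1\le4\eta\langle\mathbf g_t,\boldsymbol y_t\rangle$. The fractional trajectory is independent of the rounding randomness, so Lemmas 5.1 and 5.2 give $\mathbb E[P(\boldsymbol x)]\le12\eta W(\eta)$.

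**Tracking.** Let $\boldsymbol v_t=(1-\delta)\boldsymbol u_t+\rho\mathbf 1$. This vector lies in $[\rho,1]^n$ and has mass at most $k$. The update has the form $\ln y_{t+1,j}-\ln\hat y_j=-\mu_t+\nu_j$, where $\nu_j>0$ only if $y_{t+1,j}=\rho$, and $\nu_j<0$ only if $y_{t+1,j}=1$. Hence

$$\langle\boldsymbol v_t,\ln\boldsymbol y_{t+1}-\ln\hat{\boldsymbol y}\rangle\ge\langle\boldsymbol y_{t+1},\ln\boldsymbol y_{t+1}-\ln\hat{\boldsymbol y}\rangle\ge k-\|\hat{\boldsymbol y}\|_1,$$

where the last step uses $x\ln(x/x')\ge x-x'$. Combining this with (5) and $\boldsymbol v_t\ge(1-\delta)\boldsymbol u_t$ gives

$$(1-\delta)\langle\mathbf g_t,\boldsymbol u_t\rangle-(1+\delta)\langle\mathbf g_t,\boldsymbol y_t\rangle\le\frac1\eta\langle\boldsymbol v_t,\ln\boldsymbol y_{t+1}-\ln\boldsymbol y_t\rangle.$$

Every logarithm on the right lies in $[-\lambda,0]$. By summation by parts, the right-hand sides sum to at most $\lambda(k+P(\boldsymbol u))/\eta$. Dividing by $1-\delta\ge1/2$,

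$$\sum_t\langle\mathbf g_t,\boldsymbol u_t-\boldsymbol y_t\rangle\le4\delta\sum_t\langle\mathbf g_t,\boldsymbol y_t\rangle+\frac{2\lambda}\eta\big(k+P(\boldsymbol u)\big).$$

Taking expectations and applying both inequalities of Lemma 5.1 proves (3). □

### B.2 Proof of Theorem 5.4

Let $W_i=W(\eta_i)$ and $a=\alpha/\alpha_0<1$. Define

$$V_i=\mathbb E\Big[\max_{\phi\in\widetilde{\mathcal N}}\sum_tF_t(\phi(\boldsymbol x_t))\ \Big|\ \eta=\eta_i\Big].$$

By Lemma 5.2, the expected regret is at most $\sum_ip_i\big(\alpha V_i-(1-\delta)W_i\big)$.

Fix $i<d$, a realization of the actions at speed $\eta_i$, and any $\phi\in\widetilde{\mathcal N}$. The sequence $\boldsymbol u_t=\phi(\boldsymbol x_t)$ has $P(\boldsymbol u)\le P(\boldsymbol x)$. Inequality (3) at speed $\eta_{i+1}$ holds for every sequence, and $W_{i+1}$ is a deterministic number. We may therefore maximize over $\phi$ and then take expectations:

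$$\alpha_0V_i\le(1+4\delta)W_{i+1}+\frac{2\lambda}{\eta_{i+1}}\big(k+12\eta_iW_i\big)\le(1+4\delta)W_{i+1}+\delta W_i+k\Lambda^d.$$

Since $a(1+4\delta)p_i=(1-2\delta)p_{i+1}$, it follows that

$$p_i\big(\alpha V_i-(1-\delta)W_i\big)\le(1-2\delta)(p_{i+1}W_{i+1}-p_iW_i)+p_ik\Lambda^d.$$

Sum over $i<d$ and add the term $i=d$ to obtain

$$\mathbb E\big[\mathcal R_\alpha^{\widetilde{\mathcal N}}\big]\le\alpha p_dV_d-(1-2\delta)p_0W_0+k\Lambda^d. \tag{6}$$

The first claim follows from $V_d\le T$, $p_d\le r^d$, and $W_0\ge0$.

For the second claim, subadditivity gives $V_d\le\sum_j\sum_tf_t(\{j\})$. Apply (3) at speed $\eta_0$ to each constant singleton sequence. This gives

$$\alpha_0V_d\le n\big((1+4\delta)W_0+k\Lambda^{d+1}/12\big).$$

If $r^d\le1/n$, then $np_d\le p_0$. Since $a(1+4\delta)\le1-2\delta$, we get $\alpha p_dV_d\le(1-2\delta)p_0W_0+k\Lambda^{d+1}/12$. Substituting into (6) bounds the regret by $k\Lambda^{d+1}$. □

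## C Non-Expansive Decoders

Write $x_c(S)=|S\cap D_c|$, and call the key $c$ *heavy* for $S$ if $x_c(S)\ge\theta$. Every feasible $S$ has fewer than $m$ heavy keys. Otherwise inclusion–exclusion would give

$$|S|\ge m\theta-\binom m2s>\frac{m\theta}2\ge k.$$

Put $\Delta=ms$. For any key, at most $\Delta$ of its items lie in some other heavy key.

### C.1 Proof of Lemma 6.1

**Construction.** For each integer $\ell$, let $\theta_\ell=\theta+2\Delta\ell$. Given $S\in\mathcal X$, we build masks $M_0\supseteq M_1\supseteq\dots\supseteq M_m$. The mask $M_0$ consists of all items of $[n]$, whether or not they belong to $S$, that lie in at least two heavy keys. Thus $|M_0\cap D_c|\le\Delta$ for every $c$.

At stage $\ell=1,\dots,m$, each key $c$ does the following.

1. It lists the items of $D_c\cap M_{\ell-1}$ in increasing order.
2. It computes its unmasked count $z_c=|(S\cap D_c)\setminus M_{\ell-1}|$.
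3. It skips the first $(\theta_\ell-z_c)_+$ items of its list, or the whole list if it is shorter, and *claims* the rest.

Let $M_\ell$ be the set of items claimed by at least two keys. Finally, put

$$G_c(S)=\big(|(S\cap D_c)\setminus M_m|-\theta_{m+1}\big)_+.$$

These numbers are integers, they vanish at $S=\emptyset$, and

$$G_c(S)\ge x_c(S)-\theta-(2m+3)\Delta\ge x_c(S)-2\theta.$$

We will show that, for all feasible $S$ and $S'=S\cup\{j\}$ with $j\notin S$,

$$\sum_c|G_c(S')-G_c(S)|\le1. \tag{7}$$

This implies $\sum_cG_c(S)\le|S|\le k$. Let $\psi(S)$ be the union over $c$ of the first $G_c(S)$ items of $K_c$. Then $\psi(S)$ is feasible, it changes by at most one item when $S$ does, and $|\psi(S)\cap K_c|\ge G_c(S)$. So the lemma follows from (7).

**Levels.** Fix $S$ and $S'$, with masks $M_\ell$ and $M_\ell'$. The *level* of a key $c$ is the unique integer $\ell$ with $\theta_\ell-\Delta\le x_c(S)<\theta_\ell+\Delta$. The following facts hold for both inputs.

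- **(F1)** A key of level less than $\ell$ claims nothing at stage $\ell$. Indeed, $z_c\le x_c(S)+1\le\theta_\ell-\Delta$, and its list has at most $\Delta$ items.
- **(F2)** A key of level greater than $\ell$ claims its whole list at stage $\ell$, since $z_c\ge x_c(S)-\Delta\ge\theta_\ell$.
- **(F3)** For $1\le\ell\le m+1$, an item that lies in two keys of level at least $\ell$ belongs to both $M_{\ell-1}$ and $M_{\ell-1}'$. Both keys are heavy, and by (F2) both claim the item at every stage before $\ell$.

**An empty level.** Keys of positive level are heavy for $S$, so some $\ell_0\in\{1,\dots,m\}$ is the level of no key. By (F1) and (F3), both $M_{\ell_0}$ and $M_{\ell_0}'$ equal the set of items that lie in two keys of level greater than $\ell_0$. In particular, $M_{\ell_0}=M'_{\ell_0}$.

**Propagation.** We prove by induction that for each $\ell_0\le\ell\le m$, one of the following holds:

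- **(a)** $M_\ell=M_\ell'$;
- **(b)** $M_\ell$ and $M_\ell'$ differ in exactly one item, and every key containing $j$ has level at most $\ell$.

Case (a) holds at $\ell_0$. Let $\ell>\ell_0$, and call a key *relevant* if its level is at least $\ell$. By (F1), only relevant keys make claims at stage $\ell$.

Suppose that (a) holds at stage $\ell-1$. All lists then agree. By (F2), the claims of a key $c$ can differ between the two inputs only if $c$ has level exactly $\ell$ and $j\in D_c\setminus M_{\ell-1}$. In that case (F3) shows that no other relevant key contains $j$, so every key containing $j$ has level at most $\ell$. The count $z_c$ changes by one, so the claims of $c$ change in at most one item. Hence (a) or (b) holds at stage $\ell$.

Suppose instead that (b) holds at stage $\ell-1$, and let $a$ be the item on which the masks differ. No relevant key contains $j$. By (F3), at most one relevant key contains $a$, so $a$ belongs to neither $M_\ell$ nor $M_\ell'$. Relevant keys that do not contain $a$ have the same lists and counts for both inputs.

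It remains to examine the relevant key $c$ containing $a$, if there is one. For the input on which $a$ is masked, let its list be $L\cup\{a\}$ and its count be $z$, and put $u=(\theta_\ell-z)_+$.

- For this input, the key skips the first $u$ or the first $(u-1)_+$ items of $L$, depending on the position of $a$.
- For the other input, its list is $L$ and its count is $z$ or $z+1$. It again skips the first $u$ or the first $(u-1)_+$ items of $L$.

Its claims within $L$ therefore differ in at most one item. Hence (a) or (b) holds at stage $\ell$, which completes the induction.

**Conclusion.** Only keys of level at least $m+1$ can have $G_c(S)>0$ or $G_c(S')>0$. Consider their counts outside the final mask.

If (a) holds at stage $m$, such a count changes only if the key contains $j$ and $j\notin M_m$. By (F3), this happens for at most one such key. If (b) holds, none of these keys contains $j$, and by (F3) at most one of them contains the item on which the masks differ. In both cases at most one count changes, and it changes by at most one. This proves (7). □

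### C.2 Proof of Lemma 6.2

Here we split each shared item among its keys. Let $\tau=\Delta/\theta$ and $\kappa=m\tau=m^2s/\theta$. Since $k\le m\theta/2$, we have $\tau k\le m^2s/2\le\theta$. Define

$$\chi_c(S)=\min\Big\{1,\Big(\frac{x_c(S)}\theta-1\Big)_+\Big\},\qquad\omega_a(S)=\frac1{\max\{1,\ \sum_{c:\,a\in D_c}\chi_c(S)\}},$$

$$Z_c(S)=\sum_{a\in S\cap D_c}\omega_a(S)+\tau|S|-3\theta,\qquad G_c(S)=\frac{(Z_c(S))_+}{1+\kappa}.$$

An item of $D_c$ has $\omega_a(S)=1$ unless it lies in another heavy key. Therefore $Z_c(S)\ge x_c(S)-\Delta-3\theta\ge x_c(S)-4\theta$, and so $G_c(S)\ge(1-\kappa)x_c(S)-4\theta$.

Let $S$ and $S'=S\cup\{j\}$ be feasible, with $j\notin S$. Call $c$ *live* if $Z_c(S)>0$ or $Z_c(S')>0$. A live key has $x_c(S')>2\theta$, and hence $x_c(S)\ge2\theta$. So there are fewer than $m$ live keys, and each has $\chi_c(S)=\chi_c(S')=1$.

The function $x\mapsto1/\max\{1,x\}$ is nonincreasing and 1-Lipschitz. For a live key, this gives

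$$0\le\sum_{a\in S\cap D_c}\big(\omega_a(S)-\omega_a(S')\big)\le\sum_{c'\ne c}|D_c\cap D_{c'}|\big(\chi_{c'}(S')-\chi_{c'}(S)\big)\le\frac{ms}\theta=\tau,$$

because only keys that are heavy for $S'$ contribute, each at most $s/\theta$. Consequently,

$$0\le Z_c(S')-Z_c(S)\le\mathbf 1\{j\in D_c\}\,\omega_j(S')+\tau.$$

At most $1/\omega_j(S')$ live keys contain $j$, so these increments sum to at most $1+\kappa$ over the live keys. Thus every $G_c$ is nondecreasing on $\mathcal X$, and so is $G_\ast(S):=|S|-\sum_cG_c(S)$. All these functions vanish at $\emptyset$. Define

$$\psi(S)=\frac1k\Big(\sum_cG_c(S)\mathbf 1_{K_c}+G_\ast(S)\mathbf 1_{[k]}\Big).$$

This map is nondecreasing, has mass $|S|$, and has coordinates in $[0,|S|/k]$. Adding an item moves it by exactly one in $\ell_1$, so $\psi\in\widetilde{\mathcal N}$. Finally, $\langle\psi(S),\mathbf 1_{K_c}\rangle\ge G_c(S)$. □

## D Proof of Theorem 6.3

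**Parameters.** Use the instance of Section 6.1, with $d$ the largest integer for which $\sigma\le1/(2b\epsilon)$. We have $C\ge1/\bar\alpha>1$, so $\sigma=\Theta(C^{d+1})$. Moreover, $\ln C=(1+o(1))\ln(1/\alpha)=o(\ln n)$. Hence

$$d=(1+o(1))\frac{\ln(1/\epsilon)}{\ln(1/\alpha)}=O(\log n).$$

Since $\ln B=(1-o(1))\ln\ln n$, the number of leaves $T^\star=B^d$ has the stated form. For $T\le T^\star$, use the first $T$ leaves.

Let $\theta=\lceil k^{0.7}\rceil$. Then $m^2s/\theta=O(k^{-0.1}\ln n)\le\min\{1/5,1/b\}$. For each realization of the instance, either Lemma 6.1 or Lemma 6.2 supplies a map $\psi$ with

$$\langle\psi(S),\mathbf 1_{K_c}\rangle\ge(1-1/b)|S\cap D_c|-4\theta \tag{8}$$

for every feasible $S$ and every non-root node $c$. The rest of the proof uses only $\psi$ and the constant map to $K_{c_0}$, so it covers both comparator classes.

**The learner.** Fix a round $t$ with path $c_0,\dots,c_d$, and let $S_t$ be the learner's action. Expectations are over both the instance and the learner. Put

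$$Y=\sum_{h=1}^dC^h\,\mathbb E|S_t\cap A_{c_h}|.$$

The core $K_{c_d}$ is independent of $S_t$, so $\mathbb E|S_t\cap K_{c_d}|\le k^2/n\le1$. Therefore

$$\mathbb E\langle\boldsymbol w_t,\mathbf 1_{S_t}\rangle\le Y+\sigma. \tag{9}$$

Suppose that $c_h$ is the $i$-th child of $v$. The rewards before round $t$ depend on the chain of $v$ only through $A_{v,1},\dots,A_{v,i}$. Conditionally on these sets and on $S_t$, the set $A_{v,i+1}$ is still a uniformly random subset of $A_{v,i}$ of relative size $1/b$. Hence

$$\mathbb E|S_t\cap D_{c_h}|=(1-1/b)\,\mathbb E|S_t\cap A_{c_h}|. \tag{10}$$

**The comparators.** We have $K_{c_h}\subseteq A_{c_{h+1}}$ for $0\le h<d$. By (4), (8), and (10),

$$\mathbb E\langle\boldsymbol w_t,\psi(S_t)\rangle\ge\sum_{h=1}^dC^{h+1}\,\mathbb E\langle\mathbf 1_{K_{c_h}},\psi(S_t)\rangle\ge C(1-1/b)^2\,Y-4\theta\sigma.$$

The constant map earns $\langle\boldsymbol w_t,\mathbf 1_{K_{c_0}}\rangle\ge Ck$.

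Neither map depends on $t$. The better of their two cumulative rewards is at least their average with weights $1-1/b$ and $1/b$. Recall that $\alpha C(1-1/b)^3=1$, so in particular $\alpha C\ge1$. Using (9), the expected $\alpha$-regret in round $t$ against this average is at least

$$\frac1{k\sigma}\Big(Y-4\theta\sigma+\frac kb-Y-\sigma\Big)\ge\frac1{b\sigma}-\frac{5\theta}k\ge2\epsilon-O(n^{-0.12})>\epsilon.$$

Summing over $t\le T$ shows that the expected regret on the random instance exceeds $\epsilon T$. The instance is drawn independently of the learner's randomness, so some fixed realization has the same property. □
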